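\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Asymptotically Best Keep-In Zone for Impulsive Clohessy--Wiltshire Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shakouri showed that, in the Clohessy--Wiltshire model, a spacecraft whose impulse positions lie in a ball stays in that ball enlarged by $\sqrt2$, provided no flight exceeds a quarter period. This paper asks how far the factor can be lowered by changing the shape of the zone. Let $T<\pi$ be the longest flight time, in radians of the reference orbit. In space no shape improves on the ball. In the orbital plane the least factor is $1+\mu T^2/8+O(T^4)$ as $T\to0$, where $\mu=0.194\ldots$ is the principal eigenvalue of an Ince equation. The eigenfunction describes the unique optimal limit shape. The corresponding coefficient is $1$ for the disc and $(\sqrt{13}-3)/2$ for the best centered ellipse, and a fixed polygon needs a margin of order $T$. At a quarter period the least planar factor lies between $1.048$ and $1.1$. For every linear time-invariant second-order model, the optimal coefficient is shown to be the positive part of the first-moment Lyapunov exponent of an associated It\^o equation.
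\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} chaser spacecraft (CS) flying near a target spacecraft (TS) is often required to stay in a keep-in zone. Under impulsive control the CS coasts between impulses, and it can leave the zone even when all impulse positions are inside. The impulse positions must therefore be taken from a smaller region. The margin between the two regions depends on the flight time and on their shape.

The usual model for this motion is the Clohessy--Wiltshire (CW) system \cite{cw}. Irvin et al. studied impulsive hovering in a prescribed region \cite{irvin}. Deaconu et al. used nonnegative polynomials to impose polyhedral constraints at all times along a trajectory \cite{deaconu}. Frey et al. planned constrained motion with invariant sets of a feedback law \cite{frey}. These methods treat the shape of the constraint as given.

Shakouri bounded a coasting arc in terms of its end positions and its flight time \cite[Theorem 2 and (30)]{shakouri}. If the impulse positions lie in a ball about the TS, his bound confines the trajectory to that ball enlarged by $\sqrt2$ for $T\le\pi/2$, and by $\sec(T/2)$ for $\pi/2\le T<\pi$. The guarantee holds for all choices of the impulse positions and times. It comes from the Rayleigh--Ritz theorem, and so it is tied to the Euclidean norm.

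Related ideas occur in other subjects. Curvature conditions that confine the solutions of second-order boundary value problems go back to Hartman \cite{hartman} and were developed by Gaines and Mawhin \cite{gm}. Protasov described averaged joint spectral radii by invariant convex bodies \cite{protasov}, and Morris proved an a priori lower bound for these radii \cite{morris}. Arnold et al. expressed moment Lyapunov exponents as principal eigenvalues \cite{aop}. The proofs below draw on all of these. To my knowledge, the least margin over all shapes has not been determined before.

In this paper the ball is replaced by an arbitrary convex zone. In space the least factor is $\sec(T/2)$, so the factor of \cite{shakouri} cannot be improved by any shape when $T\ge\pi/2$ (Theorem~\ref{th:space}). The main result concerns the orbital plane, in which both design examples of \cite{shakouri} are set. For short flights the margin of the disc can be divided by $1/\mu\approx5.14$, and by no more (Theorem~\ref{th:main}). The lower bound persists for nonconvex, moving and deforming zones whose diameters stay between two positive constants (Proposition~\ref{pr:moving}). The optimal limit shape is unique, and the losses of ellipses and polygons are quantified (Theorem~\ref{th:shape}). An explicit bound covers finite flight times (Theorem~\ref{th:finite}). Finally, the optimal short-flight coefficient is found for all linear time-invariant second-order models (Theorem~\ref{th:general}).

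Section II contains the model, the spectral analysis and the definitions. The theorems are proved in Section III. Section IV treats two numerical examples, and Section V concludes.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $e_1,e_2$ are the coordinate vectors of the plane. The support function of a compact convex set $K$ is $k(n)=\max_{r\in K}n^\top r$.

A function on the unit sphere is identified with its extension satisfying $f(sn)=sf(n)$ for $s\ge0$. It is called smooth if it is $C^\infty$ away from the origin. In the plane we write $n=(\cos\phi,\sin\phi)$ and $n^\perp=(-\sin\phi,\cos\phi)$. With primes denoting $d/d\phi$,
\begin{equation}\label{eq:polar}
\nabla f=fn+f'n^\perp,\qquad \nabla^2f=(f+f'')\,n^\perp(n^\perp)^\top .
\end{equation}
A smooth positive $f$ with $f+f''>0$ is the support function of a convex set, whose boundary is parametrized by $\nabla f$.

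\subsection{System Model and Essentials}
Between impulses the position $r\in\R^d$ satisfies
\begin{equation}\label{eq:model}
\ddot r=Ar+B\dot r,
\end{equation}
with constant real matrices $A$ and $B$. Write the solution as $r(s)=\Phi(s)r(0)+\Psi(s)\dot r(0)$. An \emph{arc} is a solution restricted to a compact time interval.

Time is scaled so that the orbital period of the TS is $2\pi$. The \emph{spatial CW model} is then
\[
\ddot x=3x+2\dot y,\qquad \ddot y=-2\dot x,\qquad \ddot z=-z .
\]
The \emph{planar CW model} consists of the first two equations:
\[
A=\begin{bmatrix}3&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&2\\-2&0\end{bmatrix}.
\]

\begin{assumption}\label{as}
Flight times are at most $T$, and $\Psi(s)$ is invertible for $0<s\le T$. For the CW models we take $0<T<\pi$, which ensures this. For a general model it holds for all small $T$.
\end{assumption}

Assumption~\ref{as} is in force throughout. An arc on $[-a,b]$, with $a,b\ge0$ and $0<\tau=a+b\le T$, is then determined by its ends, which are arbitrary:
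\begin{equation}\label{eq:F}
r(0)=F_-(a,b)\,r(-a)+F_+(a,b)\,r(b).
\end{equation}
Put $u=T/2$, and define the mid-flight matrices $M_\pm=2F_\pm(u,u)$.

The planar CW solutions are
\begin{align*}
x&=c_1+c_2\cos t+c_3\sin t,\\
y&=c_4-\tfrac32c_1t-2c_2\sin t+2c_3\cos t .
\end{align*}
Let $r(\pm u)=p\pm\delta$ and $D=4\sin u-3u\cos u$. Then $c_2=-(3up_1+2\delta_2)/D$ and $c_3=\delta_1/\sin u$. Since $r(0)=p+(1-\cos u)(c_2,2c_3)$, we obtain
\begin{equation}\label{eq:mid}
r(0)=\begin{bmatrix}\alpha p_1-\beta\delta_2\\ p_2+\gamma\delta_1\end{bmatrix},\qquad
M_\pm=\begin{bmatrix}\alpha&\mp\beta\\ \pm\gamma&1\end{bmatrix},
\end{equation}
where
\[
\beta=\frac{2(1-\cos u)}{D},\quad \gamma=\frac{2(1-\cos u)}{\sin u},\quad \alpha=1-\frac{3u\beta}2 .
\]
Here $D>\sin u>0$, so $\gamma>\beta>0$. Also $\beta=u+O(u^3)$, and $M_\pm$ extend analytically to $T=0$ with value $I$.

\subsection{Spectral Analysis}
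For smooth $f$, define
\begin{equation}\label{eq:L}
Lf(n)=\tfrac14(B^\top n)^\top\nabla^2f(n)B^\top n-n^\top A\nabla f(n).
\end{equation}
For the planar CW model, \eqref{eq:polar} gives
\begin{equation}\label{eq:Lplane}
Lf=f''+f-3\cos\phi\,(f\cos\phi-f'\sin\phi).
\end{equation}
The rest of this subsection concerns \eqref{eq:Lplane}. Its eigenvalue equation $Lf=\mu f$ is an Ince equation \cite{arscott}:
\[
f''+\tfrac32\sin2\phi\,f'-\left(\mu+\tfrac12+\tfrac32\cos2\phi\right)f=0 .
\]
Let $\omega=\exp(\frac32\sin^2\phi)$ and $\langle f_1,f_2\rangle=\int_0^{2\pi}f_1f_2\,\omega\,d\phi$.

\begin{lemma}[Sturm--Liouville]\label{le:SL}
On $2\pi$-periodic functions, $L$ is symmetric for $\langle\cdot,\cdot\rangle$. It has a largest eigenvalue $\mu$, which is simple and has a smooth positive eigenfunction $h$.
\end{lemma}
\begin{IEEEproof}
We have $Lf=\omega^{-1}(\omega f')'+(1-3\cos^2\phi)f$, so this is the classical periodic Sturm--Liouville theorem \cite[Ch.~8]{cl}.
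\end{IEEEproof}

We normalize $h$ by $\max h=1$.

\begin{lemma}\label{le:convex}
We have $\mu>0$ and $h+h''>0$. Hence $h$ is the support function of a convex set $K_*$. This set is symmetric about both axes.
\end{lemma}
\begin{IEEEproof}
The function $\sin\phi$ changes sign and satisfies $L\sin\phi=0$. Thus $0$ is an eigenvalue other than the largest, and $\mu>0$.

The operator commutes with $\phi\mapsto-\phi$ and $\phi\mapsto\pi-\phi$. By simplicity and positivity, $h$ is invariant under both. Put $\xi=h\cos\phi-h'\sin\phi$, so that $\xi(\pi/2)=0$. We have
\[
h+h''=\mu h+3\xi\cos\phi,\qquad \xi'=-(h+h'')\sin\phi .
\]
These give $(\omega\xi)'=-\mu\omega h\sin\phi$. Therefore $\xi\ge0$ on $[0,\pi/2]$, and $h+h''\ge\mu h>0$ there. Symmetry covers the other quadrants.
\end{IEEEproof}

The next lemma encloses $\mu$ and supplies an explicit substitute for $K_*$.

\begin{lemma}\label{le:num}
Let $\tilde h=1-\sum_{j=1}^5a_j\cos2j\phi$, where
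\begin{gather*}
a_1=0.30866,\quad a_2=0.013607,\quad a_3=0.000826,\\
a_4=0.000048,\quad a_5=0.0000025 .
\end{gather*}
Then $\tilde h>0$ and $\tilde h+\tilde h''>0$, so $\tilde h$ is the support function of a convex set $\tilde K$. Moreover,
\[
|\tilde h'|\le0.72\,\tilde h,\qquad 0.1943<L\tilde h/\tilde h<0.1947 ,
\]
and $0.1943<\mu<0.1947$.
\end{lemma}
\begin{IEEEproof}
First, $\tilde h\ge1-\sum a_j>0.676$. Next,
\[
\tilde h+\tilde h''=1+\textstyle\sum(4j^2-1)a_j\cos2j\phi .
\]
With $s=\cos2\phi$, the first three terms are $1+0.92598s+0.204105(2s^2-1)$. This increases on $[-1,1]$ and exceeds $0.27$. The other terms total less than $0.04$ in absolute value.

The Cauchy--Schwarz inequality, applied to each harmonic, gives
\[
|\tilde h'|+0.72(1-\tilde h)\le\textstyle\sum a_j\sqrt{4j^2+0.72^2}<0.717 .
\]
This proves the bound on $\tilde h'$.

For $j\ge0$,
\begin{align*}
L\cos2j\phi={}&-(4j^2+\tfrac12)\cos2j\phi\\
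&-\tfrac34(2j+1)\cos(2j-2)\phi\\
&+\tfrac34(2j-1)\cos(2j+2)\phi .
\end{align*}
Hence the coefficients of $\cos2j\phi$, $j=0,\dots,6$, in $10^6(L-0.19447)\tilde h$ are, to within $0.1$ each,
\[
15.0,\ \ 21.4,\ \ 3.2,\ \ 17.9,\ \ 28.5,\ \ {-0.3},\ \ {-16.9}.
\]
Their absolute values sum to less than $105$, so $|L\tilde h/\tilde h-0.19447|<0.00016$. Finally, $\langle L\tilde h-\mu\tilde h,h\rangle=0$ and $h>0$. Thus $\mu$ lies between the extreme values of $L\tilde h/\tilde h$.
\end{IEEEproof}

\subsection{Definitions}
\begin{definition}
A \emph{zone} is a compact convex set with the origin in its interior. Its \emph{inflation factor} $\lambda(K,T)$ is the least $\lambda$ such that $\lambda K$ contains every arc of duration at most $T$ with both ends in $K$. The number $\lambda(K,T)-1$ is its \emph{margin}.
\end{definition}

The same factor applies to a trajectory with any number of impulses, since it can be used on each arc.

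\begin{problem}
Find $\Lambda(T)=\inf_K\lambda(K,T)$, and the zones that approach this value.
\end{problem}

The positions \eqref{eq:F} fill the set $F_-K+F_+K$. Comparing support functions gives
\begin{equation}\label{eq:lambda}
\lambda(K,T)=\sup_{a+b\le T,\ |n|=1}\frac{k(F_-^\top n)+k(F_+^\top n)}{k(n)}\ge1 .
\end{equation}
The lower bounds will use only the middle of the flight.

\begin{definition}
Let $Pf(n)=\frac12\left[f(M_-^\top n)+f(M_+^\top n)\right]$. The \emph{mid-flight factor} $\ell(T)$ is the infimum of those $\lambda$ for which some norm $w$ satisfies $Pw\le\lambda w$.
\end{definition}

This is the $1$-radius of the pair $M_\pm$, in the sense of \cite{protasov}. The operator $P$ is linear and preserves order. Taking $w(n)=k(n)+k(-n)$ and using \eqref{eq:lambda} shows that $\ell(T)\le\Lambda(T)$.

\section{Main Results}
\subsection{Trajectory Boundedness in Space}
The spatial problem is settled by a classical comparison argument of Sturm type. It serves as a baseline.

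\begin{theorem}\label{th:space}
For the spatial CW model and $0<T<\pi$, we have $\Lambda(T)=\sec(T/2)$. A ball about the origin attains this value.
\end{theorem}
\begin{IEEEproof}
Choose a point of $K$ with largest coordinate $z=z_0$. The arc of duration $T$ that starts and ends there has $z=z_0\sec(T/2)$ at mid-flight. This gives the lower bound.

For the unit ball, let $N=|r|$ and $v=\dot r+(-y,x,0)$. Where $N>0$,
\[
N\ddot N+\dot N^2=|v|^2+3x^2-N^2,\qquad r^\top v=N\dot N .
\]
The second identity gives $|v|\ge|\dot N|$, so $\ddot N+N\ge0$.

Suppose that an arc with ends in the ball has maximum $N^*>1$. Measure time $s$ from the maximum toward the nearer end. Then $N$ first reaches $1$ at some $s_0\le T/2$, and
\[
1=N^*\cos s_0+\int_0^{s_0}\sin(s_0-s)(\ddot N+N)\,ds .
\]
The integral is nonnegative, so $N^*\le\sec(T/2)$.
\end{IEEEproof}

The obstruction comes from the out-of-plane motion alone, and this motion is decoupled. A cylinder $K\times[-z_0,z_0]$ needs the factor $\sec(T/2)$ along $z$, but only the planar factor of $K$ in the other two directions.

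\subsection{Trajectory Boundedness in the Orbital Plane}
The first two statements hold for every model \eqref{eq:model}. They explain the role of $L$.

\begin{lemma}\label{le:exp}
For smooth $f$, $|n|=1$ and small $\tau=a+b$,
\begin{equation}\label{eq:exp}
f(F_-^\top n)+f(F_+^\top n)=f(n)+\tfrac12ab\,Lf(n)+O(\epsilon),
\end{equation}
where $\epsilon=ab(|b-a|+\tau^2)$. The implied constant depends only on the model and on the $C^4$ norm of $f$ on the sphere. In particular,
\begin{equation}\label{eq:Pexp}
Pf=f+\tfrac18T^2Lf+O(T^4).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a function $\psi$ of $s$, put $\overline\psi=[a\psi(b)+b\psi(-a)]/\tau$. The averages of $s$, $s^2$ and $s^3$ are $0$, $ab$ and $ab(b-a)$. That of $s^4$ is at most $ab\tau^2$. Taylor's formula gives
\begin{equation}\label{eq:avg}
\overline\psi=\psi(0)+\tfrac12ab\,\ddot\psi(0)+O(\epsilon).
\end{equation}

We have $\Psi(s)=sI+\frac12s^2B+O(s^3)$ and $\Phi(s)=I+\frac12s^2A+O(s^3)$. So $G=s\Psi^{-1}$ and $H=G\Phi$ are analytic near $0$, with
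\[
G(0)=H(0)=I,\quad \dot G(0)=-\tfrac12B,\quad \ddot H(0)=\ddot G(0)+A .
\]
Averaging the identity $G(s)r(s)=H(s)r(0)+s\dot r(0)$ removes the velocity. Therefore
\[
F_+=\frac a\tau\overline H^{\,-1}G(b),\qquad F_-=\frac b\tau\overline H^{\,-1}G(-a).
\]

Put $\tilde n=(\overline H^{\,-1})^\top n$. By \eqref{eq:avg} and $(ab)^2\le\epsilon$,
\[
\tilde n=n-\tfrac12ab\,\ddot H(0)^\top n+O(\epsilon).
\]
By homogeneity, the left side of \eqref{eq:exp} equals $\overline\psi$ for $\psi(s)=f(G(s)^\top\tilde n)$. For this function,
\begin{align*}
\psi(0)&=f(n)-\tfrac12ab\,n^\top\ddot H(0)\nabla f(n)+O(\epsilon),\\
\ddot\psi(0)&=\tfrac14(B^\top n)^\top\nabla^2f(n)B^\top n\\
&\quad+n^\top\ddot G(0)\nabla f(n)+O(ab).
\end{align*}
Substitution in \eqref{eq:avg} proves \eqref{eq:exp}. Setting $a=b=T/2$ gives \eqref{eq:Pexp}.
\end{IEEEproof}

\begin{proposition}\label{pr:smooth}
Let a zone $K$ have a smooth support function with $Lk\le ck$.

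(i) If $c>0$, then $\lambda(K,T)\le1+cT^2/8+O(T^4)$. Equality holds if $c=\max Lk/k$.

(ii) If $c<0$, then $\lambda(K,T)=1$ for all small $T$.
\end{proposition}
\begin{IEEEproof}
Let $\sigma=|b-a|$, so that $4ab=\tau^2-\sigma^2$. By Lemma~\ref{le:exp}, for some constant $C$ the quotient in \eqref{eq:lambda} is at most
\[
1+\tfrac18(\tau^2-\sigma^2)(c+C\sigma+C\tau^2).
\]
This proves (ii). If $c>0$, the expression is at most
\[
1+\tfrac18\left(c\tau^2+C\tau^4+C\tau^2\sigma-c\sigma^2\right),
\]
and $C\tau^2\sigma-c\sigma^2\le C^2\tau^4/(4c)$. This proves the upper bound in (i). Equality follows from \eqref{eq:Pexp} in a direction that maximizes $Lk/k$.
\end{IEEEproof}

For the disc in the planar CW model, $Lk/k=1-3\cos^2\phi$. Its margin is therefore $T^2/8+O(T^4)$, like that of the ball in space.

\begin{theorem}\label{th:main}
For the planar CW model, each of $\ell(T)$, $\Lambda(T)$ and $\lambda(K_*,T)$ equals
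\[
1+\frac{\mu}{8}T^2+O(T^4)\qquad\text{as }T\to0,
\]
where $0.1943<\mu<0.1947$. Moreover, $\Lambda(T)>1$ for every $0<T<\pi$.
\end{theorem}
\begin{IEEEproof}
We have $\ell(T)\le\Lambda(T)\le\lambda(K_*,T)$. Lemma~\ref{le:convex} and Proposition~\ref{pr:smooth} give the required value of the last term.

By \eqref{eq:Pexp}, $Ph\ge\lambda_0h$ with $\lambda_0=1+\mu T^2/8-CT^4$, where $C$ depends only on $h$. Let $w$ be any norm with $Pw\le\lambda w$. Scale it so that $h\le w$, with equality at some unit vector $n_0$. Then
\[
\lambda_0h(n_0)\le Ph(n_0)\le Pw(n_0)\le\lambda w(n_0)=\lambda h(n_0).
\]
Hence $\ell(T)\ge\lambda_0$. The enclosure of $\mu$ is Lemma~\ref{le:num}. The last claim holds because $\Lambda$ is nondecreasing.
\end{IEEEproof}

The lower bound assumes no smoothness or symmetry, and the zone may depend on $T$. It extends to much more general constraints. In the next statement, $K_j$ is the admissible set at time $jT/2$.

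\begin{proposition}\label{pr:moving}
Let $K_0,K_1,\dots$ be planar sets whose diameters lie between two positive constants. Suppose that, for each $j\ge1$, a translate of $\lambda\operatorname{conv}K_j$ contains the mid-flight positions of all planar CW arcs of duration $T$ from $K_{j-1}$ to $K_{j+1}$, where $\lambda>0$. Then $\lambda\ge\ell(T)$.
\end{proposition}
\begin{IEEEproof}
The widths $w_j(n)=\sup_{p,q\in K_j}n^\top(p-q)$ are uniformly Lipschitz seminorms. They satisfy
\[
\tfrac12w_{j-1}(M_-^\top n)+\tfrac12w_{j+1}(M_+^\top n)\le\lambda w_j(n).
\]
Average over $1\le j\le J$. Shifting the index changes an average by $O(1/J)$. A subsequence of the averages therefore converges to a seminorm $w$ with $Pw\le\lambda w$. It is nonzero, since $w_j(e_1)+w_j(e_2)\ge\operatorname{diam}K_j$.

The inequality $Pw\le\lambda w$ shows that the kernel of $w$ is invariant under both $M_\pm^\top$. Their difference has no real eigenvalue, because $\beta\gamma>0$. So the kernel is not a line, and $w$ is a norm.
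\end{IEEEproof}

\subsection{Zone Design Under Path Constraints}
This subsection concerns the planar CW model. It compares $K_*$ with simpler shapes and gives a bound for finite $T$.

\begin{lemma}\label{le:limit}
Let $T_j\to0$ and $c_j\to c$. Let zones $K_j$ satisfy $\max_{|n|=1}k_j=1$ and $\lambda(K_j,T_j)\le1+c_jT_j^2/8$. Then a subsequence of $k_j$ converges uniformly on the circle, and its limit satisfies $Lk\le ck$ in the sense of distributions.
\end{lemma}
\begin{IEEEproof}
The $k_j$ are bounded and uniformly Lipschitz on the circle, so a convergent subsequence exists.

For $T$ near $0$, the maps $n\mapsto M_\pm^\top n/|M_\pm^\top n|$ are diffeomorphisms of the circle that depend smoothly on $T$. Let $P^*$ be the adjoint of $P$ for $\langle\cdot,\cdot\rangle$. For smooth $f$, a change of variables shows that $P^*f$ is jointly smooth in $(\phi,T)$. Its Taylor coefficients in $T$ are identified by pairing with smooth functions and using \eqref{eq:Pexp} and the symmetry of $L$. This gives, uniformly on the circle,
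\[
P^*f=f+\tfrac18T^2Lf+O(T^3).
\]
For $f\ge0$ and $T=T_j$,
\[
\langle k_j,P^*f-f\rangle=\langle Pk_j-k_j,f\rangle\le\tfrac18c_jT_j^2\langle k_j,f\rangle .
\]
Divide by $T_j^2/8$ and pass to the limit. The result is $\langle k,Lf\rangle\le c\langle k,f\rangle$.
\end{IEEEproof}

\begin{theorem}\label{th:shape}
The following hold for the planar CW model.

(i) Let $T_j\to0$ and $\lambda(K_j,T_j)=1+(\mu+o(1))T_j^2/8$. If each $K_j$ is scaled so that $\max_{r\in K_j}|r|=1$, then $K_j\to K_*$ in the Hausdorff distance.

(ii) As $T\to0$, the infimum of $\lambda(K,T)$ over ellipses centered at the origin is $1+q_*T^2/8+o(T^2)$, where
\[
q_*=(\sqrt{13}-3)/2=0.302\ldots
\]
The ellipse $x^2/q_*+y^2\le1$ attains this coefficient.

(iii) Let $m\ge4$ and $3T/4<\tan(\pi/m)$. Every polygonal zone with at most $m$ sides satisfies
\begin{equation}\label{eq:polygon}
\lambda(K,T)\ge1+\beta\left(\tan\frac\pi m-\frac{3T}4\right).
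\end{equation}
\end{theorem}
\begin{IEEEproof}
(i) Apply Lemma~\ref{le:limit} to any subsequence, with $c=\mu$. The distribution $\mu k-Lk$ is nonnegative. Its pairing with the positive function $h$ is $\langle k,\mu h-Lh\rangle=0$, so it vanishes. Thus $k$ is a periodic solution of $Lk=\mu k$. Simplicity and the normalization give $k=h$. Hence the whole sequence $k_j$ converges uniformly to $h$, which is Hausdorff convergence.

(ii) Take ellipses as in Lemma~\ref{le:limit}, and let $k=(n^\top\Sigma n)^{1/2}$ be a limit. It suffices for the lower bound to show $c\ge q_*$.

If $\Sigma$ were singular, then $k=|\cos(\phi-\phi_0)|$ for some $\phi_0$. In that case $Lk$ contains positive point masses, which contradicts $Lk\le ck$. So $\Sigma$ is positive definite, and for unit $n$,
\[
\frac{Lk}{k}=\frac{\det\Sigma}{k^4}-\frac{3n_1(\Sigma n)_1}{k^2}\le c .
\]
Put $q=\Sigma_{11}^2/\det\Sigma$. The direction $e_1$ gives $c\ge1/q-3$. In the direction of $(-\Sigma_{12},\Sigma_{11})$ we have $(\Sigma n)_1=0$ and
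\[
k^2=\frac{\Sigma_{11}\det\Sigma}{\Sigma_{11}^2+\Sigma_{12}^2}\le\frac{\det\Sigma}{\Sigma_{11}},
\]
so $c\ge q$. Since $q_*=1/q_*-3$, the two bounds imply $c\ge q_*$.

Conversely, let $\Sigma=\operatorname{diag}(q_*,1)$ and $s=k^{-2}\in[1,1/q_*]$. Then
\[
Lk/k=q_*s^2-3q_*(s-1)/(1-q_*).
\]
This is convex in $s$ and equals $q_*$ at both ends of the interval. Proposition~\ref{pr:smooth} applies with $c=q_*$.

(iii) Some side, with ends $p\pm\delta$, subtends an angle $\theta\ge2\pi/m$ at the origin. We claim that $|\delta|\ge|p|\tan(\pi/m)$. This is clear if $|\delta|\ge|p|$. Otherwise $\theta$ is acute and $\tan\theta\le2|p||\delta|/(|p|^2-|\delta|^2)$, which gives $\tan(\theta/2)\le|\delta|/|p|$.

Let $n$ be the outward unit normal of this side, and label the ends so that $\delta=|\delta|(n_2,-n_1)$. By \eqref{eq:mid}, the arc from $p-\delta$ to $p+\delta$ satisfies
\begin{align*}
n^\top r(0)&=k(n)-\tfrac32u\beta n_1p_1+|\delta|(\beta n_1^2+\gamma n_2^2)\\
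&\ge k(n)+\beta|p|\left(\tan(\pi/m)-\tfrac32u\right).
\end{align*}
Since $|p|\ge n^\top p=k(n)$, this proves \eqref{eq:polygon}.
\end{IEEEproof}

\begin{remark}
Since $\mu<q_*$, the set $K_*$ is not an ellipse. Since $\beta\sim T/2$, a fixed polygon has a margin of order at least $T$, and a margin $O(T^2)$ requires a number of sides of order at least $1/T$. That order also suffices: comparison with the circumscribed disc gives a centered regular $m$-gon a factor of at most $\sec(\pi/m)\sec(T/2)$.
\end{remark}

The next theorem is a quantitative form of the curvature argument of \cite{hartman,gm}.

\begin{theorem}\label{th:finite}
In the planar CW model, let a zone $K$ have a smooth support function with $k+k''>0$. Suppose $Lk\le ck$ and $2|k'|\le\nu k$, where $c,\nu>0$. If
\[
\zeta=\frac{c}{\nu^2}\left(e^{\nu T/2}-1-\frac{\nu T}2\right)<1,
\]
then $\lambda(K,T)\le1/(1-\zeta)$. This applies to $\tilde K$ with $c=0.1947$ and $\nu=1.44$.
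\end{theorem}
\begin{IEEEproof}
Let $\rho=k+k''$. Every $r\ne0$ can be written uniquely as $r=N(kn+k'n^\perp)$ with $N>0$. The coordinates $(N,\phi)$ are smooth, since the Jacobian is $Nk\rho>0$. Also, $r\in\lambda K$ exactly when $N\le\lambda$.

Along an arc, $n^\top\dot r=k\dot N$ and $(n^\perp)^\top\dot r=k'\dot N+N\rho\dot\phi$. Differentiating the first identity gives
\[
n^\top\ddot r=k\ddot N-N\rho\dot\phi^2 .
\]
The equation of motion gives
\[
n^\top\ddot r=N(\rho-Lk)+2k'\dot N+2N\rho\dot\phi .
\]
Therefore
\begin{equation}\label{eq:square}
k\ddot N-2k'\dot N+N\,Lk=N\rho(\dot\phi+1)^2\ge0 .
\end{equation}
It follows that $\ddot N\ge-\nu|\dot N|-cN$. This inequality is unchanged by time reversal.

Suppose that an arc with ends in $K$ has maximum $N^*>1$. Measure $s$ from the maximum toward the nearer end, and let $s_0\le T/2$ be the first time at which $N=1$. On $[0,s_0]$, the function $\psi=-dN/ds$ satisfies $\dot\psi\le\nu|\psi|+cN^*$ and $\psi(0)=0$. Scalar comparison gives $\psi\le cN^*(e^{\nu s}-1)/\nu$. Integration yields $N^*-1\le\zeta N^*$. The constants for $\tilde K$ come from Lemma~\ref{le:num}.
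\end{IEEEproof}

\subsection{General Linear Models}
In higher dimensions $L$ is degenerate, and Lemma~\ref{le:SL} is not available. However, \eqref{eq:L} is the generator of the process $X_tn$, where
\begin{equation}\label{eq:sde}
dX_t=-A^\top X_t\,dt+\tfrac1{\sqrt2}B^\top X_t\,dW_t,\qquad X_0=I,
\end{equation}
is an It\^o equation driven by a scalar Brownian motion. Its first-moment Lyapunov exponent is
\[
g=\lim_{t\to\infty}t^{-1}\log\E\|X_t\| .
\]
The limit exists by submultiplicativity. It is finite, since $\E\|X_t\|\ge\|\E X_t\|\ge e^{-\|A\|t}$.

\begin{lemma}[Morris]\label{le:morris}
Let $\Pi_j$ be a product of $j$ independent, identically distributed $d\times d$ matrices drawn from a finite set. If $\E\|\Pi_j\|=O(\lambda^j)$ as $j\to\infty$, then for all $j\ge1$,
\[
\E\|\Pi_{dj}\|\le d^{\,d+3}\lambda^j\left(\E\|\Pi_j\|\right)^{d-1}.
\]
\end{lemma}
\begin{IEEEproof}
Apply \cite[Theorem 1.2]{morris}, with $s=1$, to the law of $\Pi_j$.
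\end{IEEEproof}

\begin{theorem}\label{th:general}
For every model \eqref{eq:model}, in any dimension,
\[
\Lambda(T)=1+\tfrac18\max\{g,0\}\,T^2+o(T^2)\qquad\text{as }T\to0 .
\]
If $g<0$, some fixed zone has $\lambda(K,T)=1$ for all small $T$.
\end{theorem}
\begin{IEEEproof}
The solution of the linear equation \eqref{eq:sde} is invertible. The suprema of $\|X_t\|$ and $\|X_t^{-1}\|$ over bounded time intervals have finite moments of all orders \cite{kunita}. Hence $f_t(n)=\E|X_tn|$ is a smooth norm. Its derivatives of each order are continuous in $t$ and bounded on the sphere, uniformly for bounded $t$. The Markov property and It\^o's formula give $\partial_tf_t=Lf_t$.

\emph{Upper bound.} Let $c>g$, with $c<0$ if $g<0$. Choose $t_0>0$ such that $\E\|X_{t_0}\|\le e^{ct_0}$, and put
\[
k=\int_0^{t_0}e^{-ct}f_t\,dt .
\]
This is a smooth norm, so it is the support function of a zone. It satisfies $Lk-ck=e^{-ct_0}f_{t_0}-f_0\le0$. If $g<0$, Proposition~\ref{pr:smooth}(ii) completes the proof. If $g\ge0$, apply Proposition~\ref{pr:smooth}(i) and let $c\downarrow g$.

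\emph{Lower bound.} Let the factors of $\Pi_j$ be $M_+^\top$ or $M_-^\top$, with equal probability. Then $P^jf(n)=\E f(\Pi_jn)$. Every random $d\times d$ matrix $Y$ satisfies
\begin{equation}\label{eq:equiv}
\max_{|n|=1}\E|Yn|\le\E\|Y\|\le d\max_{|n|=1}\E|Yn| .
\end{equation}
For $\lambda>\Lambda(T)$ there is a norm with $Pw\le\lambda w$, and so $\E\|\Pi_j\|=O(\lambda^j)$. Letting $\lambda\downarrow\Lambda(T)$, we see that the inequality of Lemma~\ref{le:morris} holds with $\lambda=\Lambda(T)$.

Put $\eta=T^2/8$. By \eqref{eq:Pexp} and $\partial_t^2f_t=L^2f_t$,
\[
Pf_t=f_{t+\eta}+O(\eta^2)
\]
on the sphere, uniformly for bounded $t$. Since $f_0=1$ on the sphere and $P$ preserves order, $P$ has operator norm $1+O(\eta)$ for the supremum norm. Telescoping gives $P^jf_0=f_{j\eta}+O(\eta)$ as long as $j\eta$ is bounded.

Let $\chi(t)=\max_{|n|=1}f_t(n)$. Fix $t>0$, take $j=\lfloor t/\eta\rfloor$, and let $T\to0$. Lemma~\ref{le:morris} and \eqref{eq:equiv} give
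\[
\chi(td)\le d^{\,2d+2}\chi(t)^{d-1}\liminf_{T\to0}\Lambda(T)^j .
\]
Since $\Lambda(T)^j\le\exp[t(\Lambda(T)-1)/\eta]$, it follows that
\[
\liminf_{T\to0}\frac{\Lambda(T)-1}{\eta}\ge\frac1t\log\frac{\chi(td)}{d^{\,2d+2}\chi(t)^{d-1}} .
\]
By \eqref{eq:equiv}, $t^{-1}\log\chi(t)\to g$. So the right side tends to $dg-(d-1)g=g$ as $t\to\infty$.
\end{IEEEproof}

Theorems~\ref{th:space} and \ref{th:main} correspond to $g=1$ and $g=\mu$. The spacecraft motion itself is deterministic. The noise in \eqref{eq:sde} arises because the two ends of a short arc enter \eqref{eq:F} with opposite first-order corrections, $M_\pm=I\mp TB/4+O(T^2)$.

\section{Numerical Examples}
Both examples use the planar CW model. All numbers come from the closed-form bounds above, and no trajectories are sampled.

\subsection{Quarter-Period Flights}
Let $T=\pi/2$, the longest flight time for which \cite{shakouri} gives the factor $\sqrt2$. To six decimals,
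\[
\alpha=0.406275,\qquad\beta=0.503969,\qquad\gamma=0.828427 .
\]

\begin{proposition}\label{pr:quarter}
For the planar CW model and $T=\pi/2$,
\[
1.048<\ell(T)\le\Lambda(T)\le\lambda(\tilde K,T)<1.1 .
\]
\end{proposition}
\begin{IEEEproof}
For $\tilde K$, Theorem~\ref{th:finite} applies with $\zeta<0.09087<1/11$. This proves the upper bound.

Let $w$ be a norm with $Pw\le\lambda w$. Conjugation by $R=\operatorname{diag}(1,-1)$ exchanges $M_+$ and $M_-$, so $w(n)$ may be replaced by $w(n)+w(Rn)$. Then $w$ depends only on $|n_1|$ and $|n_2|$, and by convexity it is nondecreasing in each.

Put $p=(\gamma,1)$ and normalize $w(p)=1$. Then $\lambda w(e_2)\ge w(p)=1$. Also $\lambda w(e_1)\ge w(\alpha,\beta)\ge0.49$, because $\alpha>0.49\gamma$ and $\beta>0.49$. Hence
\begin{equation}\label{eq:cert}
\lambda w(n)\ge\max\{0.49|n_1|,\ |n_2|\}.
\end{equation}
To five decimals,
\begin{align*}
v:=M_+^\top p&=(1.16500,\ 0.58250),\\
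M_-^\top p&=(-0.49186,\ 1.41750),\\
M_+^\top v&=(0.95587,\ -0.00462),\\
M_-^\top v&=(-0.00925,\ 1.16962).
\end{align*}
Apply $Pw\le\lambda w$ at $v$ and use \eqref{eq:cert}. This gives
\[
\lambda^2w(v)\ge\tfrac12(0.49\cdot0.9558+1.1696)>0.8188 .
\]
Applying it at $p$ then gives
\[
\lambda\ge0.4094/\lambda^2+0.7087/\lambda .
\]
This inequality passes to the infimum $\ell(T)$. It fails for $0<\lambda\le1.048$, where its right side exceeds $1.0489$.
\end{IEEEproof}

For the disc, the direction $e_2$ in \eqref{eq:lambda} gives, at any $T$,
\begin{equation}\label{eq:disc}
\lambda\ge\sqrt{1+\gamma^2}.
\end{equation}
For the box $|x|\le x_0$, $|y|\le y_0$, the directions $e_1$ and $e_2$ give $\lambda\ge\alpha+\beta y_0/x_0$ and $\lambda\ge1+\gamma x_0/y_0$. At $T=\pi/2$ we have $\alpha+2\beta=1+\gamma/2=\sqrt2$, so one of these bounds is at least $\sqrt2$. Table~\ref{tab} collects the results.

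\begin{table}[ht]
\caption{Planar inflation factors for $T=\pi/2$.}\label{tab}
\centering
\begin{tabular}{|l|c|}
\hline
Zone & Factor\\ \hline
Disc, bound of \cite{shakouri} & $\le\sqrt2$\\
Disc, bound \eqref{eq:disc} & $>1.298$\\
Any centered box parallel to the axes & $\ge\sqrt2$\\
$\tilde K$ & $<1.1$\\
Any zone & $>1.048$\\ \hline
\end{tabular}
\end{table}

\subsection{Formation Keeping With a One Percent Margin}
Suppose that $J$ equally spaced impulses are applied per orbit. We require $\lambda(K,2\pi/J)\le1.01$.

For any quadrilateral, \eqref{eq:polygon} gives $\lambda>1.0102$ at $J=300$, so more than $300$ impulses are needed. For the disc, \eqref{eq:disc} gives $\lambda>1.0101$ at $J=22$, and Theorem~\ref{th:space} gives $\lambda<1.0095$ at $J=23$. The disc therefore needs exactly $23$. For $\tilde K$, Theorem~\ref{th:finite} applies at $J=11$ with $\zeta<0.0092$, so $11$ impulses suffice.

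\subsection{Discussions}
The zone $\tilde K$ is an oval with half-widths of about $0.677$ radially and $1.296$ along-track. Formula \eqref{eq:Lplane} explains this shape. The term $k+k''$ is the radius of curvature of the boundary. It measures the outward bulge that the Coriolis acceleration produces on the worst chord. The tidal term $-3x\cos\phi$, where $x$ is the radial coordinate of the boundary point, offsets part of this bulge. The boundary can thus be flat at its radial extremes, but it must be strongly curved where it meets the along-track axis. The equation $Lh=\mu h$ makes the relative overshoot equal in all directions, to leading order.

The factors above are worst cases over all impulse positions in the zone, as in \cite{shakouri}. Particular positions may need less margin. Limits on the impulse size and nonlinear dynamics are not considered. For fixed $T$, the planar value of $\Lambda(T)$ has been bounded but not found exactly.

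\section{Conclusions}
The enlargement needed to contain an impulsive CW trajectory has been minimized over the shape of the keep-in zone. In space the ball is optimal for flight times below half a period. In the orbital plane the least margin for short flights is $\mu T^2/8+O(T^4)$ with $\mu=0.194\ldots$, and the optimal limit shape is unique. At a quarter period, an explicit planar zone lowers the margin of \cite{shakouri} from $41\%$ to less than $10\%$, and no zone reaches $4.8\%$. For any linear time-invariant second-order model, the optimal short-flight coefficient is the positive part of a first-moment Lyapunov exponent.

\end{document}
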